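# An Ω(log k) min-cut max-flow gap for metrics with average distortion near one

Claude

*Autonomous unpublished manuscript*

## Abstract

For every fixed ε > 0 and infinitely many n, an n-point metric is constructed whose ℓ₁ distortion is Ω(log n), although for every probability measure on its points some contraction into ℓ₁ retains a 1 − ε fraction of the average distance. For any fixed γ > 0, the average may even be taken over an arbitrary demand matrix of rank at most n^{1−γ}. This separation is optimal up to a constant factor, and improves on the Ω(√log n) separation given by the Heisenberg group. Consequently, the O(log k) bound for k-commodity flow remains tight when the dual program is given all the valid cut inequalities for such demands, each weakened by a factor of 1 − ε. The construction is probabilistic.

## 1 Introduction

**Demands and metrics.** A concurrent flow instance on a set V of n vertices assigns a capacity c(x,y) ≥ 0 and a demand D(x,y) ≥ 0 to each pair of vertices. The pairs with positive demand are the commodities, and k denotes their number. The minimum cut ratio R(c,D) is the least ratio between the capacity and the demand crossing a cut. Write ⟨c,ρ⟩ for the sum of c(x,y)ρ(x,y) over all pairs. By duality, the maximum concurrent flow is the minimum of ⟨c,ρ⟩/⟨D,ρ⟩ over all semimetrics ρ on V.

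For a map φ : V → ℓ₁, put ρ_φ(x,y) = ‖φ(x) − φ(y)‖₁. Sweeping a hyperplane along each axis expresses ρ_φ as a non-negative combination of cuts, so

  ⟨c,ρ_φ⟩ ≥ R(c,D)·⟨D,ρ_φ⟩.  (1)

Call φ a *contraction* of ρ if ρ_φ ≤ ρ. By (1), a dual solution ρ yields a good cut whenever some contraction retains a large fraction of ⟨D,ρ⟩. Aumann and Rabani [3] and Linial, London, and Rabinovich [10] used Bourgain's embedding [4] to retain an Ω(1/log k) fraction. This extended the theorem of Leighton and Rao [9] from uniform demands to arbitrary ones.

The tight example in [3] is an expander with demands between a constant fraction of all pairs. It is essentially the tight example for uniform demands. One may therefore hope to improve the O(log k) bound for the dual solutions that present no obstacle to uniform demands.

To make this precise, call D a *product* demand if D(x,y) = π(x)π(y) for a probability measure π. Say that ρ has *average distortion* at most α if, for every product demand D, some contraction φ satisfies ⟨D,ρ_φ⟩ ≥ ⟨D,ρ⟩/α. This covers the uniform demand on every subset of V. More generally, D has *rank* at most r if it agrees off the diagonal with a symmetric non-negative matrix of real rank at most r. Product demands have rank one, and demands with r sources have rank at most 2r.

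**Our results.** We show that no such improvement is possible. Fix γ ∈ (0,1). All implied constants may depend on γ. For infinitely many n, and all ε with n^{−γ/8} ≤ ε ≤ 1/2, we construct an n-point metric ρ with two properties (Theorem 4):

1. For every D of rank at most n^{1−γ}, some contraction retains a 1 − ε fraction of ⟨D,ρ⟩.
2. For a certain matching D of k = Θ(n) unit demands, no contraction retains more than an O(log(1/ε)/log k) fraction.

For fixed ε, the second property matches the bound of [3, 10]. The exponent 1 − γ cannot be replaced by 1, since every demand has rank at most n. We do not know whether the dependence on ε is optimal.

It follows that a relaxation which solves all low-rank instances to within 1 − ε, for a fixed ε, can still have a gap of Ω(log k) (Corollary 5). We also obtain bounded degree graphs, with girth and diameter Θ(log n), whose path metrics have distortion Ω(log n) into ℓ₁ and ℓ₂ but contain no expander at any scale (Corollary 6). Section 3 settles the easier question in which the capacities, rather than the lengths, are held fixed.

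Here is an outline of the proof. We start with a sparse random graph on the discrete cube whose edges are short in Hamming distance, and take a double cover of it with random signs. The hard commodities join the two copies of a vertex.

The graph has two useful embeddings. The projection to the cube handles all pairs that are far apart in Hamming distance. The graph is also nearly a forest around any set U of about n^{1−γ} vertices, and this handles all pairs that meet U. A demand of low rank can put much weight on the remaining pairs only if it has heavy vertices, and we place those in U. Averaging the two embeddings would lose a factor of two. Instead, we pass from one to the other at a random distance from a suitable closure of U, in such a way that the cost of the transition cancels.

**Related work.** Average distortion and its relation to uniform flows were studied by Rabinovich [13]. Doubling metrics have constant average distortion, because they have padded decompositions (see [7, 13]). Naor and Young [12] proved that balls in the five-dimensional Heisenberg group, which are doubling, have ℓ₁ distortion Θ(√log n). This is the largest earlier separation between the two notions that we know of.

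Arzhantseva and Tessera [2] were the first to construct bounded degree graphs that do not coarsely embed into Hilbert space and contain no weakly embedded expander. Delabie and Khukhro [6] found such examples among the box spaces of a free group. These constructions are group theoretic, and their conclusions concern coarse embeddability. Our graphs are relative expanders in the same spirit, in which the pairs that cannot be separated are a constant fraction of the diameter apart.

Following Arora et al. [1], Charikar, Makarychev, and Makarychev [5] constructed metrics of distortion Ω(log n/log(1/ε)) in which every subset of n^{1−γ} points embeds with distortion 1 + ε. Their examples are expanders, so the uniform demand on the whole space detects the distortion. Our metrics achieve the same trade-off and also pass all global tests of low rank. We take from [5] the form of the metric and the percolation process of Lemma 8.

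Random subgraphs of the cube were used by Moshkovitz and Shapira [11] to combine large girth with small separators. Encoding parity constraints as demands in a cover is a standard device; see, e.g., [8] for a general form.

## 2 Low-Rank Demands versus Arbitrary Demands

Put δ = γ/4. For a set H of edges, let z(H) be the least number of edges whose deletion from H leaves a forest. Write |·| for the Hamming norm.

The graph is constructed in the appendix (Lemma 10). Let m be a large integer and N = 2^m. There are a connected graph G = (V,E) with n ≤ 2N vertices and log n = Θ(m), an integer L = Θ(m), a constant T, and a map ψ : V → {0,1}^m, with the following properties.

- **(G1)** All degrees are at most 10⁴, and the diameter is O(L).
- **(G2)** Every set H of at most N^{1−δ} edges has z(H) ≤ |H|/(27L). In particular, the girth is at least 27L.
- **(G3)** Adjacent vertices satisfy |ψ(x) − ψ(y)| ≤ 2T. Call x and y *close* if |ψ(x) − ψ(y)| < 6TL. Each vertex is close to at most B = 2N^δ vertices.
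- **(G4)** There are k = Θ(n) disjoint pairs (s_i,t_i), each at distance at least L, such that every cut separating j of the pairs contains at least j edges.

Let dist be the path metric of G. Given ε ∈ [n^{−γ/8}, 1/2], put λ = ε/3 and θ = λ^{1/L}, and define

  ρ(x,y) = 1 − θ^{min{dist(x,y), L}}.

This is a metric, since it is a concave non-decreasing function of dist that vanishes only at zero.

Fix a nonempty set U ⊆ V with

  6L|U| ≤ N^{1−δ}.  (2)

We first enlarge U to a subgraph that has no short detours.

**Fact 1** *There is a subgraph F of G, containing U and having at most 6L|U| edges, such that every path of G of length at most 3L with both ends in F lies in F.*

**Proof.** Start with the vertices U and no edges. A path that violates the condition has a nontrivial subpath whose ends are in F, and whose edges and interior vertices are not. Add this subpath to F and repeat.

Each step adds at most 3L edges, and raises the number of edges minus the number of vertices by one. After 2|U| steps we would have at most 6L|U| edges and z(F) ≥ |U|, contrary to (2) and (G2). So the process stops earlier. ∎

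For each vertex x, fix a nearest vertex x′ of F, and let h(x) = dist(x,x′). We will use the following observation.

(∗) *If h(x), h(y), dist(x,y) ≤ L and x′ ≠ y′, then F contains a path from x′ to y′ of length dist(x,y) − h(x) − h(y).*

Indeed, take shortest paths from x′ to x, from x to y, and from y to y′. Their union has at most 3L edges, so it is a tree. The tree path from x′ to y′ lies in F, by Fact 1. The shortest paths from x to x′ and from y′ to y use no edge of F. Hence the walk x → x′ → y′ → y never backtracks. It is therefore the tree path from x to y, whose length is dist(x,y).

We now define a random partition of V, using three independent choices.

1. Choose a set of *open* edges of F by Lemma 8 of the appendix, which applies by (2) and (G2). A path of length j ≤ L in F is open with probability θ^j. Any two vertices u, v of F are joined by an open path with probability at most θ^{min{dist(u,v), L}}.
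2. Sample each coordinate of the cube independently with probability 1 − θ^{1/(2T)}. Then ψ(x) and ψ(y) agree on the sample with probability θ^{|ψ(x)−ψ(y)|/(2T)}, which is at least θ^{dist(x,y)}.
3. Choose ξ uniformly in [0,1]. Put a(x) = max{θ^{h(x)} − λ, 0}. Call x *inner* if ξ < a(x), and *outer* otherwise. An inner vertex has h(x) < L.

Two inner vertices x, y are in the same part if x′ and y′ are joined by an open path, possibly of length zero. Two outer vertices are in the same part if their images under ψ agree on the sample. An inner and an outer vertex are never in the same part. Let sep(x,y) be the probability that x and y are in different parts.

**Fact 2** *All pairs satisfy sep(x,y) ≤ ρ(x,y)/(1 − λ). If x ∈ U, or if x and y are not close, then sep(x,y) ≥ (1 − λ)ρ(x,y).*

**Proof.** Let j = dist(x,y). If j ≥ L, then ρ(x,y) = 1 − λ and the upper bound is trivial. So let j < L, and assume h(x) ≤ h(y).

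Both vertices are outer with probability 1 − a(x), and they then share a part with probability at least θ^j. This suffices if a(x) = 0, so assume a(x) = θ^{h(x)} − λ > 0.

Put i = 0 if x′ = y′ or a(y) = 0. Otherwise, let i be the length of the path in (∗). In all cases h(y) + i ≤ h(x) + j, and the probability that x and y are inner and share a part is at least a(y)θ^i. Therefore

  1 − sep(x,y) ≥ (1 − θ^{h(x)} + λ)θ^j + (θ^{h(y)} − λ)θ^i ≥ θ^j − λ(1 − θ^j).

Thus sep(x,y) ≤ (1 + λ)ρ(x,y), which gives the upper bound.

Next let x ∈ U, so that x′ = x and a(x) = 1 − λ. Let y be arbitrary, and put i = min{dist(x,y′), L}. Then a(y) ≤ (1 − λ)θ^{h(y)} and h(y) + i ≥ min{j, L}. Counting only the outcomes in which x is inner,

  sep(x,y) ≥ a(x) − a(y)θ^i ≥ (1 − λ)(1 − θ^{h(y)+i}) ≥ (1 − λ)ρ(x,y).

Finally, suppose that x and y are not close. Then j ≥ 3L by (G3). If both are outer, they share a part with probability at most θ^{3L} ≤ λ. If both are inner, then dist(x′,y′) ≥ L, and the probability is again at most λ. Hence sep(x,y) ≥ 1 − λ. ∎

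The function sep is a convex combination of partition metrics, so it embeds isometrically into ℓ₁. After scaling by 1 − λ, we get a contraction φ_U of ρ such that

  ‖φ_U(x) − φ_U(y)‖₁ ≥ (1 − λ)²ρ(x,y), unless x and y are close and both outside U.  (3)

It remains to choose U so that the exceptional pairs carry little demand.

**Fact 3** *Let D be a symmetric non-negative matrix of rank at most r, whose off-diagonal entries sum to w > 0. For every u ≥ 1 there is a set U of at most 4r + u vertices such that the entries D(x,y), over close x, y ∉ U, sum to at most 2w√(rB/u).*

**Proof.** Discard the zero rows and columns, and let b_x be the sum of row x. The symmetric matrix A(x,y) = D(x,y)/√(b_x b_y) is similar to a stochastic matrix. Its eigenvalues lie in [−1,1], and at most r of them are nonzero. Hence Σ A(x,y)² ≤ r.

Put into U the vertices with A(x,x) > 1/2. There are at most 4r of them. Every other row has at least half of its sum off the diagonal, so the remaining b_x add up to at most 2w. Add to U the remaining vertices with b_x > 2w/u. There are at most u of them. Summing over close x, y ∉ U, the Cauchy–Schwarz inequality gives

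  Σ D(x,y) ≤ (r Σ b_x b_y)^{1/2} ≤ (r · 2w · B · 2w/u)^{1/2}. ∎

Together these facts give the main theorem.

**Theorem 4** *Fix γ ∈ (0,1). For infinitely many n, and every ε ∈ [n^{−γ/8}, 1/2], there is a metric ρ on n points with the following properties.*

*(a) For every demand D of rank at most n^{1−γ}, there is a contraction φ of ρ into ℓ₁ with ⟨D,ρ_φ⟩ ≥ (1 − ε)⟨D,ρ⟩.*

*(b) For every set U of at most n^{1−γ} points, there is a contraction φ of ρ into ℓ₁ with ρ_φ(x,y) ≥ (1 − ε)ρ(x,y) for all x ∈ U and all y.*

*(c) There is an instance (c₀,D₀), with unit capacities on a bounded degree graph and unit demands on a matching of k = Θ(n) pairs, such that R(c₀,D₀) ≥ 1 and ⟨c₀,ρ⟩/⟨D₀,ρ⟩ = O(log(1/ε)/log k). Hence no contraction retains more than this fraction of ⟨D₀,ρ⟩, and the ℓ₁ distortion of ρ is Ω(log n/log(1/ε)).*

**Proof.** Put r = n^{1−γ} ≤ 2N^{1−4δ}. For large m, a set of at most r points satisfies (2). So (b) follows from (3).

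For (a), apply Fact 3 with u = 4L²rB/λ², and add a vertex to U if it is empty. Since λ^{−2} = O(N^δ), we have |U| = O(L²N^{1−2δ}). Thus (2) holds for large m. The pairs excluded from (3) carry at most a λ/L fraction of the demand. The nonzero values of ρ lie between 1 − θ and 1 − θ^L ≤ L(1 − θ), so these pairs carry at most a λ fraction of ⟨D,ρ⟩. Therefore φ_U retains a fraction of at least (1 − λ)³ ≥ 1 − ε.

For (c), use the edges of G and the pairs in (G4). Then R(c₀,D₀) ≥ 1. There are O(k) edges, each of ρ-length 1 − θ ≤ ln(3/ε)/L, while ρ(s_i,t_i) = 1 − λ ≥ 5/6. This bounds the ratio. By (1), every contraction satisfies ⟨D₀,ρ_φ⟩ ≤ ⟨c₀,ρ⟩, which gives the last assertion. ∎

Consider now the following strengthening of the dual program, in which d ranges over the semimetrics on V:

  minimize ⟨c,d⟩ subject to
    ⟨D,d⟩ = 1,
    ⟨c′,d⟩ ≥ (1 − ε)R(c′,D′)⟨D′,d⟩ for all c′ and all nonzero D′ of rank at most n^{1−γ}.  (S)

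Suitably scaled cuts are feasible, so (S) is a relaxation of the minimum cut ratio.

**Corollary 5** *Let γ, n, and ε be as in Theorem 4. The value of (S) is at least (1 − ε)R(c,D) whenever D has rank at most n^{1−γ}. On some instance with k = Θ(n) commodities, it is smaller than R(c,D) by a factor of Ω(log k/log(1/ε)).*

**Proof.** The first assertion is one of the constraints. For the second, take any c′ and D′ that appear in (S), and let φ be the contraction that Theorem 4(a) provides for D′. By (1),

  ⟨c′,ρ⟩ ≥ ⟨c′,ρ_φ⟩ ≥ R(c′,D′)⟨D′,ρ_φ⟩ ≥ (1 − ε)R(c′,D′)⟨D′,ρ⟩.

So a multiple of ρ is feasible for the instance in Theorem 4(c). ∎

A graph X has *edge expansion* α if every set S of at most half of its vertices is left by at least α|S| edges.

**Corollary 6** *There is an infinite family of connected bounded degree graphs G, with girth and diameter Θ(log n), whose path metrics have the following properties.*

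*(a) Every contraction into ℓ₁ or ℓ₂ maps some two vertices at distance Ω(log n) to points at distance O(1).*

*(b) The average distortion is O(1).*

*(c) Let X have maximum degree Δ and edge expansion α > 0. If f : X → G maps adjacent vertices to within distance Λ, then f maps at least half of X into a ball of radius O(ΛΔ/α).*

**Proof.** Take γ = ε = 1/2. For ℓ₁, part (a) follows from (1) and (G4), since G has O(k) edges. Finite subsets of ℓ₂ embed isometrically into ℓ₁, so it also holds for ℓ₂.

The diameter is O(L), so ρ = Θ(dist/L). Thus Theorem 4(a) gives (b).

For (c), let π be the image under f of the uniform measure on X, and let φ be the contraction that (b) provides for π. A cut of X with j edges separates two independent random vertices with probability at most 2j/(α|X|). Writing φ∘f as a combination of cuts, we see that its average distance is at most ΛΔ/α. By (b), the average of dist(f(x),f(y)) is O(ΛΔ/α). Fix an x that does no worse than the average, and apply Markov's inequality. ∎

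**Remark.** By (a), these graphs do not coarsely embed into Hilbert space. By (c) and the degree bound, a map from a bounded degree expander with Λ = O(1) sends a constant fraction of its vertices to a single vertex. Thus the family contains no weakly embedded expander in the sense of [2].

## 3 Fixed Capacities

Section 2 held the lengths fixed and let the capacities vary. One can instead fix a capacitated network and compare product demands with arbitrary demands on it. The separation is again logarithmic, and a simpler example suffices.

Let X be a bounded degree expander on w vertices, and let ℓ = ⌈log w⌉. Take copies X₁, …, X_ℓ, and join corresponding vertices of consecutive copies. Give all these edges unit capacity. Add a hub, joined to each other vertex by an edge of capacity 1/ℓ. Write cap(S) for the capacity leaving a set S.

Suppose that S avoids the hub, and put S_j = S ∩ X_j. Then

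  cap(S) = Ω(|S_j|) for every j.  (4)

If |S_j| ≤ 3w/4, this follows from the expansion of X_j. If |S_j| > 3w/4 and some |S_i| ≤ w/2, then at least w/4 edges between copies are cut. In the remaining case, the edges to the hub contribute at least w/2.

Consider a product demand, with measure π and minimum cut ratio R. Then cap(S) ≥ Rπ(S)(1 − π(S)) for all S. We claim that there is a vertex v such that cap(S) = Ω(Rπ(S)) whenever v ∉ S.

Any vertex with π(v) ≥ 1/3 will do. If there is none, let v be the hub. Only the case π(S) > 2/3 needs proof. List S copy by copy, and let S′ be the shortest prefix with π(S′) ≥ 1/3. Then π(S′) < 2/3, so cap(S′) ≥ 2R/9. If the prefix ends in X_j, then O(|S_j|) edges join S′ to S∖S′. By (4), cap(S′) = O(cap(S)). This proves the claim.

By the single commodity max-flow min-cut theorem, all vertices x can simultaneously send κRπ(x) units to v, for an absolute constant κ > 0. For each pair x, y, join a π(y) share of the flow from x to a π(x) share of the flow from y. This gives a concurrent flow of value κR.

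On the other hand, put a demand of 1/w on each pair within each copy. Then log k = Θ(log w), and expansion gives a minimum cut ratio of Ω(1). Assign length ℓ to the edges at the hub and length 1 to all others. The sum of capacity times length is O(wℓ), and the sum of demand times distance is Ω(wℓ log w). So the maximum concurrent flow is O(1/log k). This proves the following.

**Theorem 7** *For infinitely many k there is a network on which every product demand has a min-cut max-flow ratio of O(1), while some k-commodity demand has a ratio of Ω(log k).*

## Appendix: Locally Sparse Graphs

Let H be a connected graph of minimum degree at least two, and put t = z(H). If t = 1, then H is a cycle. Otherwise, H is a subdivision of a multigraph of minimum degree at least three, which has at most 2t vertices and at most 3t edges. We call the subdivided edges *threads*.

The first lemma is due to Charikar, Makarychev, and Makarychev. We include a proof of the form that we use.

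**Lemma 8 ([5])** *Suppose that every edge set H of a graph F has z(H) ≤ |H|/(27L), and let θ > 0 satisfy θ^L ≤ 1/2. There is a random set of open edges of F such that:*

*(i) every path of length j ≤ L is open with probability θ^j;*

*(ii) any x and y are joined by an open path with probability at most θ^{min{dist_F(x,y), L}}.*

**Proof.** We use induction on the number of edges, the edgeless case being trivial. If F has a vertex of degree one, remove it, apply the induction hypothesis, and open its edge independently with probability θ. Both properties are preserved.

Otherwise, a nontrivial component H has at least 27L·z(H) edges. It is a cycle or has a thread of length at least 9L. So F contains a path P of length 9L whose interior vertices have degree two. Its ends are distinct, because the girth is at least 27L. Remove the edges and interior vertices of P, and apply the induction hypothesis to the remaining graph F′.

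Divide P into nine consecutive blocks of L edges. Within each block, the edges are to be open independently with probability θ. Couple blocks 1 and 3 so that they are never both entirely open. This is possible because θ^L ≤ 1/2. Do the same for blocks 4 and 6, and for blocks 7 and 9. Apart from these three couplings, all choices are independent. Thus no third of P is ever entirely open.

A path of length at most L never meets two coupled blocks, and its edges in F′ form a single subpath. This gives (i).

For (ii), let x ≠ y. An open path from x to y either lies in P or uses an edge of F′. By (i), the first event has probability at most θ^{min{dist_F(x,y), L}}.

In the second event, an endpoint that lies on P must reach F′ through the nearer end of P. The path therefore consists of a path in F′ between two prescribed vertices, and of at most two prescribed segments, one in the first third of P and one in the last. These pieces are independent. Multiplying their bounds gives the same estimate.

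Finally, the two events cannot both have positive probability. If x and y both lie on P and the second event is possible, then the whole middle third lies between them on P. ∎

**Lemma 9** *Let 0 < δ < 1/4 and K = 32/δ. There is a constant T such that, for all large m, some graph G₀ on {0,1}^m has the following properties, where N = 2^m and η = K/m. It has at least 40N edges and maximum degree at most 10⁴. Its edges have Hamming length at most 2T. Every set H of at most N^{1−δ} of its edges has z(H) ≤ η|H|.*

**Proof.** Choose T ≥ K so large that (1 + e^{−Tδ/(6K)})/2 ≤ 2^{−(1−δ/4)}. Let p(x,y) be the transition matrix of the walk that flips each coordinate independently with probability T/m. The entries of its ℓ-th power are at most

  q_ℓ = ((1 + (1 − 2T/m)^ℓ)/2)^m.

In particular, p(x,y) ≤ e^{−T}. Join each pair x ≠ y independently with probability 100p(x,y).

Call an edge set H *dense* if z(H) > η|H|. We bound the expected number of minimal dense sets with at most N^{1−δ} edges. Such a set is connected and has minimum degree at least two. If t = z(H), then |H| < t/η and t ≤ N^{1−δ}.

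Suppose that t = 1. Then H is a cycle of length ℓ < 1/η. Since T ≥ K,

  q_ℓ ≤ exp(−(m/2)(1 − e^{−2ηℓ})) ≤ e^{−Kℓ/4}.

The expected number of these cycles is at most N·Σ_{ℓ≥3} 100^ℓ e^{−Kℓ/4} ≤ N/2.

Suppose that t ≥ 2. Call a thread *short* if its length is less than δ/(12η), and *long* otherwise. By the choice of T, a long thread of length ℓ has q_ℓ ≤ N^{−(1−δ/4)}.

The short threads have at most δt/(4η) edges in total. They cannot make up all of H, since deleting one edge and using minimality would then give t − 1 ≤ δt/4. So their union is a proper subset of H, and it has z ≤ δt/4. Choose a maximal forest of short threads, and extend it to a spanning tree of the underlying multigraph. Of the t threads outside this tree, at least (1 − δ/4)t are long.

The *shape* of H consists of the multigraph, this tree, and the lengths of the threads. There are at most 4^{2t} choices for the unlabeled tree. The t other threads form a multiset of pairs of its vertices, for which there are at most binom(5t², t) ≤ (5et)^t choices. The lengths are determined by their set of partial sums, so they have at most 2^{t/η} choices. Hence there are at most (220t)^t·2^{t/η} shapes.

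To bound the expected number of copies of a shape, we sum the product of the edge probabilities over all placements of its vertices in the cube. The factors of 100 contribute at most 100^{t/η}. Summing over the interior of a thread of length ℓ leaves an entry of the ℓ-th power of p. For the threads outside the tree, bound this entry by q_ℓ ≤ 1. The remaining sum, over the tree, equals N because p is stochastic. The result is at most N·100^{t/η}·N^{−(1−δ/2)t}.

Since 200^{1/η} ≤ N^{δ/4}, the total over all shapes with t ≥ 2 is at most

  N·Σ_{t≥2} (220·N^{1−δ}·N^{δ/4}·N^{−(1−δ/2)})^t = N·Σ_{t≥2} (220N^{−δ/4})^t = o(N).

Now delete one edge from each of these minimal dense sets. Also delete all edges of Hamming length more than 2T, and all edges at vertices of degree more than 10⁴.

The expected number of edges before the deletions is at least 50N(1 − e^{−T}). By Chebyshev's inequality, the expected number of edges longer than 2T is at most 50N/T. Given that an edge is present, Markov's inequality bounds by 1/50 the probability that one of its ends has degree more than 10⁴. So the expected number of surviving edges exceeds 40N, and some outcome has all the required properties. ∎

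**Lemma 10** *For all large m there is a connected graph G with n ≤ 2N vertices and log n = Θ(m) that satisfies (G1)–(G4), for some L = Θ(m).*

**Proof.** Take G₀ from Lemma 9, and give each edge xy an independent random sign σ(xy) = ±1. A labeling g of vertices by ±1 *violates* xy if g(y) ≠ σ(xy)g(x). For a vertex set W, let ν(W) be the least number of edges within W that a labeling violates.

By Hoeffding's inequality, a fixed labeling violates fewer than a quarter of the edges with probability at most e^{−5N}. There are 2^N labelings, so we may fix the signs so that ν({0,1}^m) ≥ 10N.

We next reduce the diameter by region growing, as in [9]. Grow a ball around any vertex until the number of edges leaving it is at most its size. Remove it, and repeat in the remaining graph. Each growth step multiplies the size of the ball by at least 1 + 10⁻⁴, so all radii are O(m). At most N edges join different balls. Hence the values of ν on the balls sum to at least 9N, and some ball C has ν(C) ≥ 2|C|.

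Let G have vertex set C × {±1}. For every edge xy within C and each b = ±1, join (x,b) to (y,σ(xy)b). Put ψ(x,b) = x. Let L = ⌊βm⌋, where the constant β ≤ 1/(54K) is so small that a Hamming ball of radius 6TL has at most N^δ points. This gives (G3).

The set C spans at least 2|C| edges, so they form a dense set. There are therefore more than N^{1−δ} of them, and the degree bound gives log n = Θ(m).

A breadth first tree of C lifts to two disjoint copies of itself, which cover G. Since ν(C) > 0, some edge of G joins the two copies. So G is connected and has diameter O(m). This gives (G1).

A set H of at most N^{1−δ} edges of G projects to a set that becomes a forest after at most η|H| deletions. The lift of a forest is a forest. Hence z(H) ≤ 2η|H| ≤ |H|/(27L), which is (G2).

For (G4), choose W ⊆ C to maximize ν(W) − |W|. Then ν(W) ≥ |C|, so |W| = Θ(n) by the degree bound. The pairs are ((x,1),(x,−1)) for x ∈ W. A path of fewer than L edges projects to a tree, so it cannot join the two vertices of a pair.

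Consider a cut S of G, and let A ⊆ W index the pairs that it separates. Label A so that (x,g(x)) ∈ S. Let e₁ be the number of edges within A that g violates, and let e₂ be the number of edges between A and W∖A. An edge of the first kind lifts to two edges of the cut, and an edge of the second kind lifts to one.

Combine an optimal labeling of W∖A with the better of g and −g. This shows that

  ν(W) ≤ ν(W∖A) + e₁ + e₂/2.

By the choice of W, we have ν(W∖A) ≤ ν(W) − |A|. Thus the cut contains at least 2e₁ + e₂ ≥ 2|A| edges. ∎
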